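\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Vstar}{V^\star}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\sighat}{\widehat{\sigma}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\pf}{\varphi_f}
\newcommand{\ps}{\varphi_s}
\newcommand{\rn}[1]{\|#1\|_{2,\infty}}
\newcommand{\dn}[1]{\|#1\|_{\mathrm{diag}}}

\title{A Short Proof of Instance-Dependent Confidence Bounds\\
for Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khamaru, Xia, Wainwright and Jordan showed how to equip any
instance-optimal algorithm for policy evaluation with a computable
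$\ell_\infty$-confidence region of instance-optimal width. We give a
short proof of their theorem. The idea is to work with a square root of
the sample covariance matrix, measured by its largest row norm. The only
probabilistic tools then needed are the inequalities of Markov and
McDiarmid. The proof also shows that one holdout set suffices, as those
authors conjectured. Two terms of order $1/n$ in the original statement
must be corrected, as we show by counterexamples. We prove the corrected
theorem under the original hypotheses, and recover the uncorrected
inequalities under an explicit lower bound on the variance.
\end{abstract}

\section{Introduction}

The accuracy with which a value function can be estimated from $n$
samples is governed by a variance parameter $\sigma^2$ of the underlying
Markov reward process. Instance-optimal algorithms have error of order
$\sigma/\sqrt n$. Since $\sigma$ is unknown, this guarantee alone gives
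neither a confidence interval nor a rule for when to stop sampling.

Khamaru, Xia, Wainwright and Jordan~\cite{KXWJ} addressed this problem by
estimating $\sigma$ from the data. Their main result, Theorem~1 of that
paper, asserts that the resulting error estimate dominates the true
error and is itself of order $\sigma/\sqrt n$. The purpose of this paper
is to give a simpler proof.

\subsection{Related work}

The parameter $\sigma$ was identified as the local minimax complexity of
policy evaluation in the paper~\cite{KPRWJ}. Pananjady and
Wainwright~\cite{PW} gave a computable error bound for the plug-in
estimator in terms of a different functional, and Wu et al.~\cite{WLWR}
constructed confidence regions for averaged temporal difference
learning. The closest work to ours is the paper~\cite{KXWJ}, later
published as~\cite{XKWJ}. All of our comparisons and corrections refer
to the arXiv text~\cite{KXWJ}; we have not checked them against the
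journal version.

From the paper~\cite{KXWJ} we take the estimator, the use of the
resolvent identity, and the plan of passing from the true value function
to its estimate and absorbing the error so incurred. Our other tools are
also known. Bounding a mean of random vectors by its second moment and
McDiarmid's inequality is a textbook argument~\cite[Chapter~4]{STC}, and
Hilbert space concentration has been applied state by state in
distributional policy evaluation~\cite{PZZ}. Splitting a sample into
disjoint pairs goes back to Hoeffding~\cite{Hoe}. The Lipschitz property
of the sample standard deviation is used by Maurer and Pontil~\cite{MP}.

\subsection{Contributions}

The covariance estimate to be analyzed has the form
$\Ghat_1\Chat\Ghat_2^\top$, where $\Chat$ is a sample covariance and
$\Ghat_1,\Ghat_2$ are estimated resolvents. The original proof expands
its error into three terms and bounds each one, handling the cross term
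by conditioning on one holdout set. We write $\Chat=WW^\top$ and prove a
single bound on the linear expression $\Ghat W$. This removes the
expansion and the need for independent holdout sets. The dependence on
the estimated value function is then handled by the triangle inequality
in the same norm.

The original proof also invokes the Maurer--Pontil
theorem~\cite[Theorem~10]{MP}, which rests on concentration for
self-bounding functions. Only a constant-factor comparison is needed,
and we derive one from Markov's inequality in a few lines.

Section~\ref{sec:background} sets up the model, and
Section~\ref{sec:main} states the theorem and explains the two
corrections. Section~\ref{sec:proofs} contains the complete proof, and
Section~\ref{sec:discussion} a brief discussion. The counterexamples,
which play no role in the proof, are in Appendix~\ref{app:examples}.

\subsection{Notation}

For a matrix $B$ with rows $B_x$, let $\rn{B}:=\max_x\|B_x\|_2$. On
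column vectors this is the $\ell_\infty$-norm. For a square matrix, let
$\dn{B}:=\max_x|B_{xx}|$. Sample variances and covariances of $n$
observations are normalized by $n-1$.

\section{Background}
\label{sec:background}

Consider a Markov reward process (MRP) with $d$ states, transition
matrix $P$, reward vector $r$ and discount factor $\gamma\in(0,1)$. Its
horizon, resolvent and value function are
\[
H:=\frac{1}{1-\gamma},\qquad G:=(I-\gamma P)^{-1},\qquad \Vstar:=Gr.
\]
For any stochastic matrix $Q$, the matrix
$(1-\gamma)(I-\gamma Q)^{-1}=(1-\gamma)\sum_{t\ge0}\gamma^tQ^t$ is again
stochastic. Convexity of the Euclidean norm therefore gives
\begin{equation}\label{eq:contract}
\rn{(I-\gamma Q)^{-1}B}\le H\rn{B}
\qquad\text{for every matrix $B$ with $d$ rows.}
\end{equation}

\paragraph{Observation model:}
We observe i.i.d.\ pairs $(R_j,Z_j)$. Each row of the $d\times d$ matrix
$Z_j$ is a standard basis vector recording a sampled next state, and
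$\E Z_j=P$. The rewards satisfy $\E R_j=r$ and
$\|R_j-r\|_\infty\le\bar r$ for a known $\bar r$. We write
\[
T_j(V):=R_j+\gamma Z_jV
\qquad\text{and}\qquad
b(V):=\bar r+\gamma\|V\|_\infty .
\]

\section{Confidence bounds for policy evaluation}
\label{sec:main}

We first recall the class of algorithms and the error estimate from the
paper~\cite{KXWJ}, and then state the guarantee.

\subsection{Instance-optimal algorithms}

The complexity of an instance is measured by
\[
\sigma:=\dn{G\operatorname{cov}(T_1(\Vstar))\,G^\top}^{1/2}.
\]
Fix a tolerance $\delta$ and numbers $\pf=\pf(\delta)\ge1$ and
$\ps=\ps(\delta)\ge1$. An algorithm is
\emph{$(\pf,\ps)$-instance-optimal} if its output $\Vhat$ on $n$ samples
satisfies
\begin{equation}\label{eq:alg}
\Delta:=\|\Vhat-\Vstar\|_\infty\le\frac{\pf\,\sigma}{\sqrt n}+\frac{\ps}{n}
\end{equation}
with probability at least $1-\delta$.

\subsection{The empirical error estimate}

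Let $\Chat$ be the sample covariance of $T_1(\Vhat),\dots,T_n(\Vhat)$,
computed from the same samples as $\Vhat$:
\[
\Chat:=\frac{1}{n(n-1)}\sum_{i<j}
\big(T_i(\Vhat)-T_j(\Vhat)\big)\big(T_i(\Vhat)-T_j(\Vhat)\big)^\top .
\]
Take two holdout sets of $m$ samples each, independent of $\Vhat$ and of
the first $n$ samples. These sets are disjoint in the paper~\cite{KXWJ};
here they may also coincide. Let $\Phat_i$ be the average of the
transition samples in the $i$th set, and define
\[
\Ghat_i:=(I-\gamma\Phat_i)^{-1},\qquad
\sighat:=\dn{\Ghat_1\Chat\Ghat_2^\top}^{1/2},\qquad
L:=\log(8d/\delta).
\]
For $k\ge1$, consider the error estimate
\[
\Err_k:=\frac{2\sqrt6\,\pf\,\sighat}{\sqrt n}+\frac{2\ps}{n}
+6k\,b(\Vhat)\,\frac{H\sqrt L}{n-1}.
\]
Theorem~1 of the paper~\cite{KXWJ} assumes that
$n\ge192\,\pf^2H^2\log(8d^2/\delta)$ and
$m=2\lceil32H^2\log(8d^2/\delta)\rceil$. It asserts that, with
probability at least $1-3\delta$,
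\begin{equation}\label{eq:original}
\Delta\;\le\;\Err_1\;\le\;
\frac{13\,\pf\,\sigma}{\sqrt n}+\frac{2\ps}{n}
+32\,b(\Vstar)\,\frac{H\sqrt L}{n-1}.
\end{equation}
This assertion is vacuous for $\delta\ge1/3$. In all other cases, its
hypotheses imply those of the following result.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/3)$, and let $\Vhat$ be the output of a
$(\pf,\ps)$-instance-optimal algorithm. Suppose that
$n\ge192\,\pf^2H^2L$ and $m\ge64H^2L$, and set
$\kappa:=\max\{1,\pf/2\}$. The following statements hold together with
probability at least $1-3\delta/2$.
\begin{enumerate}
\item[(a)] The error estimate is valid:
$\|\Vhat-\Vstar\|_\infty\le\Err_\kappa$.
\item[(b)] It has the instance-optimal order:
\[
\Err_\kappa\le\frac{9\,\pf\,\sigma}{\sqrt n}+\frac{7\ps}{3n}
+32\kappa\,b(\Vstar)\,\frac{H\sqrt L}{n-1}.
\]
\item[(c)] Both inequalities in~\eqref{eq:original} hold as written,
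provided that
\[
\sigma\ge\max\bigg\{8Hb(\Vstar)\sqrt{\frac{L}{n-1}},\;
\frac{\ps}{7\pf\sqrt n}\bigg\}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is given in Section~\ref{sec:proofs}.

\subsection{Comparison with the original statement}

Parts (a) and (b) improve the leading constant from $13$ to $9$ and
halve the failure probability. They are weaker than the
claim~\eqref{eq:original} in two terms of order $1/n$. The last term
carries the factor $\kappa$, and the coefficient of $\ps/n$ in part (b)
is $7/3$ in place of $2$. Neither term can be left unchanged.

\begin{proposition}\label{prop:false}
Let $d=1$ and $\gamma=1/2$. In each case below, there is an algorithm
that is $(\pf,\ps)$-instance-optimal on every such MRP with the given
$\bar r$, and that has the stated behavior on one of them.
\begin{enumerate}
\item[(a)] Let $\bar r=1$, $\pf=12\sqrt{\log(4/\delta)}$ and
$\ps=2\log(4/\delta)$, with $\delta$ sufficiently small and then $n$
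sufficiently large. With probability greater than $3\delta$, we have
$\Delta>\Err_{\pf/200}\ge\Err_1$.
\item[(b)] Let $\bar r=0$. We have $\sigma=b(\Vstar)=0$, and yet
$\Err_k>2\ps/n$ almost surely for all $k\ge1$.
\end{enumerate}
\end{proposition}

\noindent See Appendix~\ref{app:examples} for the constructions.

\medskip
Thus both inequalities in~\eqref{eq:original} can fail, and the order of
$\kappa$ cannot be reduced in general. A factor $\pf$ does appear at the
corresponding place in the error estimate for $Q$-functions in the
paper~\cite{KXWJ}. If one wants the coefficient $2$ in part (b), it
suffices to use the smaller estimate $\Err_\kappa-\ps/(3n)$, which
remains valid by the bound~\eqref{eq:valid} below.

\section{Proofs}
\label{sec:proofs}

We deduce the theorem from two lemmas, which are proved in
Sections~\ref{sec:holdout} and~\ref{sec:variance}. Note that
$L>\log24>3$.

\begin{lemma}\label{lem:holdout}
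Let $W$ be a fixed matrix with $d$ rows. Let $\Phat$ be the average of
$m\ge64H^2L$ transition samples, and let $\Ghat:=(I-\gamma\Phat)^{-1}$.
With probability at least $1-de^{-L}$,
\[
\rn{\Ghat W-GW}\le\tfrac14\rn{GW}.
\]
\end{lemma}

\begin{lemma}\label{lem:variance}
Let $X_1,\dots,X_n$, with $n\ge8$, be i.i.d.\ in an interval of length
$2B$. Let $\tau$ be their standard deviation, $\tauhat$ their sample
standard deviation, and $\rho:=B\sqrt{L/(n-1)}$. With probability at
least $1-2e^{-L}$,
\[
\tau\le2\tauhat+2.6\rho
\qquad\text{and}\qquad
\tauhat\le\sqrt2\,\tau+2\rho .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $W(V)$ be the $d\times n$ matrix obtained from
$[T_1(V),\dots,T_n(V)]$ by centering each row and dividing by
$\sqrt{n-1}$. Then $\Chat=W(\Vhat)W(\Vhat)^\top$. Define
\[
s(V):=\rn{GW(V)}.
\]
We compare, in turn, the four numbers $\sigma$, $s(\Vstar)$, $s(\Vhat)$
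and $\sighat$.

\paragraph{From $\sigma$ to $s(\Vstar)$:}
For each state $x$, the variables $X_j=(GT_j(\Vstar))_x$ lie within
$Hb(\Vstar)$ of $(Gr)_x$, by the bound~\eqref{eq:contract}. The maxima
over $x$ of their standard deviation and sample standard deviation are
$\sigma$ and $s(\Vstar)$. Set $\rho:=Hb(\Vstar)\sqrt{L/(n-1)}$. By
Lemma~\ref{lem:variance}, except with probability $2de^{-L}=\delta/4$,
\begin{equation}\label{eq:one}
\sigma\le2s(\Vstar)+2.6\rho
\qquad\text{and}\qquad
s(\Vstar)\le\sqrt2\,\sigma+2\rho .
\end{equation}

\paragraph{From $s(\Vstar)$ to $s(\Vhat)$:}
The entries of $GT_j(\Vhat)-GT_j(\Vstar)=\gamma GZ_j(\Vhat-\Vstar)$ are
at most $\gamma H\Delta$ in absolute value, and centering does not
increase the Euclidean norm. By the triangle inequality,
\begin{equation}\label{eq:two}
|s(\Vhat)-s(\Vstar)|\le\sqrt{\tfrac{n}{n-1}}\,\gamma H\Delta\le H\Delta,
\end{equation}
where the last step holds because $n\ge H$ implies
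$\gamma^2\le\gamma\le1-1/n$.

\paragraph{From $s(\Vhat)$ to $\sighat$:}
Condition on $W:=W(\Vhat)$, and write $s:=s(\Vhat)$. Let $u_x$, $v_x$
and $y_x$ be the rows of $\Ghat_1W$, $\Ghat_2W$ and $GW$, so that
$\sighat^2=\max_x|\langle u_x,v_x\rangle|$ and $s=\max_x\|y_x\|_2$. By
Lemma~\ref{lem:holdout}, except with probability $\delta/4$, both $u_x$
and $v_x$ lie within $s/4$ of $y_x$ for every $x$. In particular, their
norms are at most $5s/4$. At a state with $\|y_x\|_2=s$, we also have
\[
4\langle u_x,v_x\rangle=\|u_x+v_x\|_2^2-\|u_x-v_x\|_2^2
\ge(3s/2)^2-(s/2)^2=2s^2 .
\]
Consequently,
\begin{equation}\label{eq:three}
s(\Vhat)/\sqrt2\le\sighat\le\tfrac54\,s(\Vhat).
\end{equation}

\medskip
From now on we work on the event that the bounds~\eqref{eq:alg},
\eqref{eq:one} and~\eqref{eq:three} all hold, which has probability at
least $1-3\delta/2$. Chaining the three comparisons gives
\begin{subequations}
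\begin{align}
\sigma&\le\sqrt8\,\sighat+2H\Delta+2.6\rho,\label{eq:lower}\\
\sighat&\le\tfrac54\big(\sqrt2\,\sigma+H\Delta+2\rho\big).\label{eq:upper}
\end{align}
\end{subequations}
What remains is arithmetic. With $a:=\pf/\sqrt n$ and
$\beta:=H\sqrt L/(n-1)$, we have
\begin{equation}\label{eq:small}
aH\le\tfrac1{24},\qquad
\kappa\beta\le\tfrac1{300},\qquad
a\rho\le2\kappa\beta\,b(\Vstar),\qquad
|b(\Vhat)-b(\Vstar)|\le\Delta .
\end{equation}
Indeed, $aH\le(192L)^{-1/2}$. Since $n-1\ge191\,\pf^2H^2L$ and
$\kappa\le\pf$, we have $\kappa\beta\le1/(191\sqrt L)$. The third bound
follows from $\pf\le2\kappa$, and the fourth from the definition of $b$.

\subsubsection{Proof of part (a)}

Substitute the bound~\eqref{eq:lower} into the
guarantee~\eqref{eq:alg}. By the inequalities~\eqref{eq:small},
\[
\Delta\le\sqrt8\,a\sighat+\frac{\ps}{n}+5.2\,\kappa\beta\,b(\Vhat)
+\Big(\frac1{12}+\frac{5.2}{300}\Big)\Delta .
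\]
The last coefficient is less than $1/8$, so that
\begin{equation}\label{eq:valid}
\Delta\le\frac87\Big(\sqrt8\,a\sighat+\frac{\ps}{n}
+5.2\,\kappa\beta\,b(\Vhat)\Big)\le\Err_\kappa .
\end{equation}

\subsubsection{Proof of part (b)}

Let $1\le k\le\kappa$. The bounds~\eqref{eq:upper} and~\eqref{eq:small}
give
\[
2\sqrt6\,a\sighat\le\tfrac{26}{3}a\sigma+13a\rho+0.26\Delta
\qquad\text{and}\qquad
6k\beta\,b(\Vhat)\le6k\beta\,b(\Vstar)+0.02\Delta .
\]
By the guarantee~\eqref{eq:alg}, we have
$0.28\Delta\le\frac13(a\sigma+\ps/n)$. Therefore
\begin{equation}\label{eq:width}
\Err_k\le9a\sigma+13a\rho+\frac{7\ps}{3n}+6k\beta\,b(\Vstar).
\end{equation}
The claim follows on taking $k=\kappa$ and using
$13a\rho\le26\kappa\beta\,b(\Vstar)$.

\subsubsection{Proof of part (c)}

The additional hypothesis says that $\rho\le\sigma/8$ and
$\ps/n\le7a\sigma$. In particular $2.6\rho\le\sigma/3$, so the
bound~\eqref{eq:lower} gives $\sigma\le\sqrt{18}\,\sighat+3H\Delta$.
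Substituting into the guarantee~\eqref{eq:alg} and using $3aH\le1/8$
yields $\Delta\le\frac87(\sqrt{18}\,a\sighat+\ps/n)\le\Err_1$. The second
inequality in~\eqref{eq:original} follows from the
bound~\eqref{eq:width} with $k=1$, because
$13a\rho+\ps/(3n)\le(\frac{13}{8}+\frac73)a\sigma\le4a\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:holdout}}
\label{sec:holdout}

We use McDiarmid's inequality~\cite{McD}: if $F$ is a function of $m$
independent variables, and changing any one of them changes $F$ by at
most $c$, then $\Prob\big(F>\E F+c\sqrt{mL/2}\big)\le e^{-L}$.

Let $Y:=GW$. The case $Y=0$ is trivial, so by scaling we may assume that
$\rn{Y}=1$. For each state $x$, the row $(\Phat Y)_x$ is then an average
of $m$ i.i.d.\ vectors in the unit ball, with mean $(PY)_x$. Hence
$F:=\|(\Phat Y-PY)_x\|_2$ satisfies $\E F\le(\E F^2)^{1/2}\le1/\sqrt m$,
and McDiarmid's inequality applies with $c=2/m$. Except with probability
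$e^{-L}$,
\[
F\le\frac{1+\sqrt{2L}}{\sqrt m}\le2\sqrt{\frac Lm}\le\frac1{4H},
\]
where the middle step uses $L\ge3$. Now take a union bound over $x$, and
apply the bound~\eqref{eq:contract} to the resolvent identity
$\Ghat W-GW=\gamma\Ghat(\Phat-P)Y$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}
\label{sec:variance}

By convexity, $e^t\le1+\frac74t$ and $e^{-t}\le1-\frac35t$ for
$t\in[0,1]$. A sum $S$ of independent $[0,1]$-valued variables thus
satisfies $\E e^{S}\le e^{7\E S/4}$ and $\E e^{-S}\le e^{-3\E S/5}$. By
Markov's inequality, each of the bounds
\begin{equation}\label{eq:chernoff}
S\ge\tfrac35\,\E S-L
\qquad\text{and}\qquad
S\le\tfrac74\,\E S+L
\end{equation}
fails with probability at most $e^{-L}$.

The case $B=0$ is trivial, so we may shift and scale to have $\E X_1=0$
and $2B=1$. Then $L/(n-1)=4\rho^2$. Writing $\bar X$ for the sample
mean, we have
\[
\frac12\sum_{j\le n/2}(X_{2j}-X_{2j-1})^2
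\;\le\;\sum_{j=1}^n(X_j-\bar X)^2
\;\le\;\sum_{j=1}^nX_j^2 ,
\]
where the first step uses $(p-q)^2\le2p^2+2q^2$. The middle sum equals
$(n-1)\tauhat^2$. Each outer sum has independent terms in $[0,1]$. Their
means are $2\lfloor n/2\rfloor\tau^2\ge(n-1)\tau^2$ and
$n\tau^2\le\frac87(n-1)\tau^2$, respectively. Applying the
bounds~\eqref{eq:chernoff} to them and dividing by $n-1$ gives
\[
\tfrac3{10}\tau^2-2\rho^2\le\tauhat^2\le2\tau^2+4\rho^2 .
\]
Rearranging and taking square roots proves the lemma, since
$\sqrt{10/3}<2$ and $\sqrt{20/3}<2.6$. \qed

\section{Discussion}
\label{sec:discussion}

The two holdout sets enter the proof only through a union bound.
Theorem~\ref{thm:main} therefore holds with $\Phat_1=\Phat_2$, which
confirms the conjecture in the final section of the paper~\cite{KXWJ}.
This choice halves the number of held-out samples and makes the
covariance estimate positive semidefinite.

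We do use the independence of the holdout data from $W(\Vhat)$, and the
argument does not decide whether the holdout set can be removed
altogether. We have also not treated the companion result on optimal
$Q$-functions~\cite[Theorem~2]{KXWJ}, which uses a coarser functional
and involves no estimated resolvent.

\appendix

\section{Proof of Proposition~\ref{prop:false}}
\label{app:examples}

With one state and $\gamma=1/2$, we have $\Vstar=2r$, $\sigma=2\tau$ and
$\sighat=2\tauhat$. Here $\tau$ and $\tauhat$ are the standard deviation
and the sample standard deviation of the rewards.

\subsection{Proof of part (a)}

Let $\ell:=\log(4/\delta)$ and $p:=\ell/(2n)$. Let $A$ be the event that
one observed reward equals $1+p$ and all the others are zero. Given $n$
and $\delta$, the algorithm returns $12p$ if $A$ occurs and
$n\ge4\ell+2$. Otherwise it returns $2\bar R$, where $\bar R$ is the
average reward.

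\paragraph{The algorithm is instance-optimal:}
Consider any reward distribution with $|R_1-r|\le1$. Bernstein's
inequality~\cite[Chapter~2]{BLM} states that
$|\bar R-r|\le\tau\sqrt{2\ell/n}+2\ell/(3n)$, except with probability
$2e^{-\ell}=\delta/2$. On this event the output $2\bar R$ satisfies the
bound~\eqref{eq:alg}. It thus suffices to show that the output $12p$
satisfies it whenever $\Prob(A)>\delta/2$ and $n\ge4\ell+2$.

In that case $1+p$ is an atom of the distribution, which forces
$r\ge p$. With $q:=\Prob(R_1\ne0)$ and $y:=(n-1)q$, we have
\[
2e^{-\ell}<\Prob(A)\le nq(1-q)^{n-1}\le2ye^{-y}\le2e^{-y/2}.
\]
Hence $y<2\ell$, and so
$(1-q)/q\ge(n-1-2\ell)/(2\ell)\ge n/(4\ell)$. The Cauchy--Schwarz
inequality gives $r^2\le q(r^2+\tau^2)$, whence
$\tau^2\ge r^2n/(4\ell)$. We conclude that
$\pf\sigma/\sqrt n\ge12r\ge|12p-2r|$, as required.

\paragraph{The error estimate fails:}
Let the reward be $1+p$ with probability $p/(1+p)$ and zero otherwise.
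Then $r=p$, and $|R_1-r|\le1$ once $p\le1$. On the event $A$, we have
$n\Delta=5\ell$, $\sighat=2(1+p)/\sqrt n$ and $b(\Vhat)=1+6p$. As
$n\to\infty$ with $\ell$ fixed,
\[
\Prob(A)\to\tfrac{\ell}{2}e^{-\ell/2}
\qquad\text{and, on $A$,}\qquad
n\Err_k\to48\sqrt{6\ell}+4\ell+12k\sqrt{\ell+\log2}.
\]
Take $k=\pf/200=0.06\sqrt\ell$. The second limit is then
$4.72\,\ell+O(\sqrt\ell)$. For large $\ell$, this is less than $5\ell$,
the first limit exceeds $12e^{-\ell}=3\delta$, and $k\ge1$. This proves
the claim.

\subsection{Proof of part (b)}

When $\bar r=0$, the output $\Vhat:=2R_1+\ps/n$ has error exactly
$\ps/n$ on every instance, so it satisfies the bound~\eqref{eq:alg}. For
$r=0$, we have $\sigma=b(\Vstar)=0$ but $b(\Vhat)>0$. Hence
$\Err_k>2\ps/n$. \qed

\end{document}
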